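\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof That Linear Coding Misses the Broadcast Rate of a
Unicast Index Coding Instance of Size 14}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharififar, Sadeghi and Aboutorab (2021) used an instance with 36 users to
show that linear codes do not always achieve the broadcast rate of unicast
index coding. We give a short proof of their theorem on a new instance with 14
users. Sending three XORs and four integer sums gives a rate that tends to $7$
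as the message length grows. Every vector linear code, over any finite field
and with any message length, has rate at least $2\sqrt{13}>7.21$. This bound
comes from one triangular submatrix of a Kronecker product and needs no case
distinction on the characteristic. Splitting six of the users gives an instance
with 20 users for which a scalar binary nonlinear code attains the broadcast
rate $11$, while every linear code has rate at least $11.125$.
\end{abstract}

\section{Introduction}

In index coding \cite{Birk1998,BarYossef2011}, a server broadcasts over a
noiseless channel to users who each want one message and already hold some of
the others. The broadcast rate is the infimum of the ratio of broadcast length
to message length. In unicast index coding (UIC) each message is wanted by
exactly one user, whereas in groupcast index coding it may be wanted by several.

Dougherty, Freiling and Zeger \cite{Dougherty2005} showed that linear network
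codes can be suboptimal. Their network joins a Fano part, which favors
characteristic two, to a non-Fano part, which favors the other characteristics.
The reductions in \cite{Rouayheb2010,Effros2015} carry this example to groupcast
index coding, where Blasiak, Kleinberg and Lubetzky \cite{Blasiak2011} obtained
large gaps from characteristic-dependent rank inequalities. Maleki, Cadambe and
Jafar \cite{Maleki2014} treated unicast instances with unequal message rates and
left the equal-rate case open.

Sharififar, Sadeghi and Aboutorab \cite{Sharififar2021} answered that question
with a UIC instance of size 36. They later gave examples of sizes 87 and 91
based on characteristic three \cite{Sharififar2022}, and Fano-type and
non-Fano-type instances for every prime \cite{Sharififar2024}. Their converse
arguments assume that a linear code meets the acyclic-set bound exactly, recover
a matroid-like configuration from its encoder, and solve matrix equations until
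the characteristic is constrained.

The proof below does not determine the structure of the encoder. We exhibit two
instances of seven users each, with broadcast rates $3$ and $4$. Any linear code
for their disjoint union yields two matrices over the same field, and a
Kronecker product shows that their normalized ranks multiply to at least
$13>3\cdot 4$. The resulting gap is uniform in the field and the message length.
This uniformity matters because the linear rate is an infimum, which is not
controlled just by excluding codes that meet a bound exactly.

The tools are known. Kronecker products of matrices fitting a graph go back to
Haemers \cite{Haemers1979}. Building on Alon \cite{Alon1998}, Lubetzky and Stav
\cite{Lubetzky2009} played the minimum rank of a graph against that of its
complement to beat scalar linear index codes over every field. Bukh and Cox
\cite{Bukh2019} studied the block version of Haemers' bound, including its
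multiplicativity and its dependence on the characteristic. These ideas also lead
to a unicast separation, through large set-intersection graphs whose ranks have
to be estimated. B\'erczi \textit{et al.} \cite{Berczi2025} proved that the Fano
and non-Fano matroids have no tensor product and derived rank inequalities from
this. Our contribution is an obstruction of that kind which is triangular, and
which can be read directly from the side information of two seven-user
instances.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We prove the insufficiency theorem of \cite{Sharififar2021} on a UIC
instance with 14 users, whose broadcast rate is $7$ and whose linear broadcast
rate is at least $2\sqrt{13}$ (Sections~\ref{sec:main} and~\ref{sec:inst}).
\item The nonlinear code in \cite{Sharififar2021} is moreover scalar, binary and
optimal. We obtain these properties with 20 users, again with an explicit gap
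(Section~\ref{sec:scalar}).
\end{enumerate}

\section{System Model and Background}

\subsection{System Model}
A UIC instance $\I=\{A(u),\,u\in V\}$ has a finite set $V$ of users. User $u$
wants a message $\bs{x}_u\in\mathcal{X}^t$, where $\mathcal{X}$ is a finite
alphabet, and knows $\bs{x}_v$ for all $v\in A(u)\subseteq V\setminus\{u\}$. We
write $N(u)=A(u)\cup\{u\}$. For an instance $\I_s$, the corresponding objects
are $V_s$, $A_s(u)$ and $N_s(u)$.

\subsection{General and Linear Index Codes}
\begin{defn}[$\beta_{\I}$: Broadcast Rate]
A $(t,r)$ index code maps the messages to a word $\bs{y}\in\mathcal{X}^r$ so
that, for every user $u$, the word $\bs{y}$ and the side information of $u$
determine $\bs{x}_u$. Its rate is $r/t$, and it is scalar if $t=1$. The
broadcast rate $\beta_{\I}$ is the infimum of the rates of codes with
$\mathcal{X}=\{0,1\}$. (Other alphabets give the same value
\cite{Arbabjolfaei2018}.)
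\end{defn}

\begin{defn}[$\lambda_{\I}$: Linear Broadcast Rate]
A code is linear if $\mathcal{X}$ is a finite field $\F_q$ and
$\bs{y}=\sum_{v}\bs{H}_v\bs{x}_v$ with $\bs{H}_v\in\F_q^{r\times t}$. The linear
broadcast rate $\lambda_{\I}$ is the infimum of the rates of linear codes, taken
over all $q$ and all $t$.
\end{defn}

The following is the block form of the minimum-rank bound of
\cite{BarYossef2011}.

\begin{lem}\label{lem:fit}
If $\I$ has a $(t,r)$ linear code over $\F_q$, then there is a matrix $\bs{M}$
over $\F_q$ of rank at most $r$, made of $t\times t$ blocks $\bs{M}_{u,v}$ for
$u,v\in V$, such that
\begin{equation}\label{eq:fit}
\bs{M}_{u,u}=\bs{I}_t,\qquad \bs{M}_{u,v}=\bs{0}\ \text{ if } v\notin N(u).
\end{equation}
\end{lem}

\begin{proof}
Fix $u$, and let $W$ be the span of the columns of all $\bs{H}_v$ with
$v\notin N(u)$. Suppose that $\bs{H}_u\bs{x}_u\in W$ for some
$\bs{x}_u\neq\bs{0}$. Then $\bs{x}_u$ extends to a tuple of messages that
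vanishes on $A(u)$ and is encoded as $\bs{0}$. User $u$ cannot tell this tuple
from the zero tuple, a contradiction. So the columns of $\bs{H}_u$ are
independent modulo $W$, and some $\bs{D}_u\in\F_q^{t\times r}$ annihilates $W$
and satisfies $\bs{D}_u\bs{H}_u=\bs{I}_t$. The matrix with blocks
$\bs{M}_{u,v}=\bs{D}_u\bs{H}_v$ satisfies \eqref{eq:fit} and factors through
$\F_q^r$.
\end{proof}

\subsection{Graph Definitions}
\begin{defn}[Acyclic Set]
A set $L$ of users is acyclic if it can be ordered so that no member knows the
message of a later member.
\end{defn}

If the messages outside an acyclic set $L$ are fixed, those in $L$ can be
decoded from $\bs{y}$ one after another. This gives the standard bound
$\beta_{\I}\geq|L|$ of \cite{BarYossef2011}.

\begin{defn}[Acyclic Set of Pairs]
Given instances $\I_1$ and $\I_2$, a pair $(u,v)\in V_1\times V_2$ \emph{sees}
the pairs in $N_1(u)\times N_2(v)$. A set $T\subseteq V_1\times V_2$ is acyclic
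if it can be ordered so that no member sees a later member.
\end{defn}

\section{Insufficiency of Linear Coding for the Unicast Broadcast Rate}
\label{sec:main}

As in \cite{Sharififar2021}, the \emph{no-way connection}
$\I_1\nleftrightarrow\I_2$ is the disjoint union of the two instances. Each user
keeps its side information and knows no message of the other instance.

\begin{lem}\label{lem:prod}
Let $T\subseteq V_1\times V_2$ be acyclic. For every $(t,r)$ linear code for
$\I_1\nleftrightarrow\I_2$, there are $\rho_1,\rho_2\geq0$ with
\[
r/t\geq\rho_1+\rho_2,\qquad \rho_1\rho_2\geq|T|,
\]
and with $\rho_2\geq|L|$ for every acyclic set $L$ of $\I_2$.
\end{lem}

\begin{proof}
By \eqref{eq:fit}, the matrix of Lemma~\ref{lem:fit} is block diagonal, with a
part $\bs{P}$ indexed by $V_1$ and a part $\bs{Q}$ indexed by $V_2$. Let
$\rank\bs{P}=\rho_1t$ and $\rank\bs{Q}=\rho_2t$. Then $r\geq(\rho_1+\rho_2)t$.

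The Kronecker product $\bs{P}\otimes\bs{Q}$ has rank $\rho_1\rho_2t^2$. Group
its rows and columns by the pairs in $V_1\times V_2$. The block in row $(u,v)$
and column $(u',v')$ is then $\bs{P}_{u,u'}\otimes\bs{Q}_{v,v'}$. By
\eqref{eq:fit}, this block is $\bs{I}_{t^2}$ when the two pairs are equal, and
it is zero unless $(u,v)$ sees $(u',v')$. Hence the principal submatrix indexed
by $T$, taken in acyclic order, is triangular with unit diagonal. Its rank is
$|T|t^2$, so $\rho_1\rho_2\geq|T|$.

Likewise, the principal submatrix of $\bs{Q}$ indexed by $L$ is triangular with
unit diagonal, so $\rho_2\geq|L|$.
\end{proof}

\begin{thm}\label{thm:main}
There is a UIC instance $\I$ with 14 users such that
\[
\beta_{\I}=7<2\sqrt{13}\leq\lambda_{\I}.
\]
In particular, linear codes over finite fields can neither attain nor approach
its broadcast rate.
\end{thm}

\begin{proof}
Let $\I=\I_1\nleftrightarrow\I_2$, where $\I_1$ and $\I_2$ are the seven-user
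instances of Section~\ref{sec:inst}. By Proposition~\ref{prop:codes}, $\I$ has a
binary $(t,7t+8)$ code for every $t$, and an acyclic set of size $7$. Thus
$\beta_{\I}=7$. By Proposition~\ref{prop:pairs}, there is an acyclic set of 13
pairs. Lemma~\ref{lem:prod} now shows that every linear code has
\[
r/t\geq\rho_1+\rho_2\geq2\sqrt{\rho_1\rho_2}\geq2\sqrt{13}=\sqrt{52}>7.
\qedhere
\]
\end{proof}

\section{The Index Coding Instances $\I_1$ and $\I_2$}\label{sec:inst}

Each instance has its own seven users, labeled $a_0,a_1,a_2,b_0,b_1,b_2,c$. A
label also denotes the message wanted by that user. Throughout, $(i,j,k)$ ranges
over the three cyclic triples $(0,1,2)$, $(1,2,0)$ and $(2,0,1)$. The side
information is
\[
\begin{array}{c|c|c}
u   & A_1(u)            & A_2(u)\\ \hline
a_i & \{b_j,b_k,c\}     & \{b_i,c\}\\
b_i & \{a_i,a_k,b_k\}   & \{a_j,a_k\}\\
c   & \{a_0,a_1,a_2\}   & \{b_0,b_1,b_2\}
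\end{array}
\]

\begin{prop}\label{prop:codes}
For every $t$, the instance $\I_1$ has a binary $(t,3t)$ code and $\I_2$ has a
binary $(t,4t+8)$ code. They have acyclic sets of sizes $3$ and $4$,
respectively.
\end{prop}

\begin{proof}
For $\I_1$, send the three bitwise sums $y_i=a_i\oplus b_j\oplus b_k\oplus c$.
User $a_i$ decodes from $y_i$. Users $b_i$ and $c$ decode, respectively, from
\begin{align*}
y_i\oplus y_k&=b_i\oplus a_i\oplus a_k\oplus b_k,\\
y_0\oplus y_1\oplus y_2&=c\oplus a_0\oplus a_1\oplus a_2.
\end{align*}

For $\I_2$, read the messages as integers in $[0,2^t)$ and send the four integer
sums
\begin{equation}\label{eq:z}
z_i=b_i+a_j+a_k,\qquad z=c+a_0+a_1+a_2,
\end{equation}
using $t+2$ bits for each. User $b_i$ decodes from $z_i$. Users $a_i$ and $c$
decode, respectively, from
\begin{equation}\label{eq:dec}
\begin{aligned}
z-z_i&=a_i-b_i+c,\\
2z-z_0-z_1-z_2&=2c-b_0-b_1-b_2.
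\end{aligned}
\end{equation}

Finally, $a_0,a_1,a_2$ is an acyclic order in $\I_1$, and $b_0,a_0,b_1,b_2$ is
an acyclic order in $\I_2$.
\end{proof}

\begin{prop}\label{prop:pairs}
The 13 pairs
\[
(b_i,a_j),\quad(a_i,b_i),\quad(c,c),\quad(a_i,a_i),\quad(b_i,b_i)
\]
form an acyclic set $T\subseteq V_1\times V_2$.
\end{prop}

\begin{proof}
For each $(u,v)\in T$, the last column below lists all other members of $T$ that
lie in $N_1(u)\times N_2(v)$.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|l}
Row & $(u,v)$ & $N_1(u)$ & $N_2(v)$ & Others seen\\ \hline
1 & $(b_i,a_j)$ & $a_i,a_k,b_i,b_k$ & $a_j,b_j,c$ & none\\ \hline
2 & $(a_i,b_i)$ & $a_i,b_j,b_k,c$ & $a_j,a_k,b_i$ & $(b_j,a_k)$, row 1\\ \hline
3 & $(c,c)$ & $a_0,a_1,a_2,c$ & $b_0,b_1,b_2,c$ & all of row 2\\ \hline
4 & $(a_i,a_i)$ & $a_i,b_j,b_k,c$ & $a_i,b_i,c$ & $(b_k,a_i)$, row 1\\
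  & & & & $(a_i,b_i)$, row 2\\
  & & & & $(c,c)$, row 3\\ \hline
5 & $(b_i,b_i)$ & $a_i,a_k,b_i,b_k$ & $a_j,a_k,b_i$ & $(b_i,a_j)$, row 1\\
  & & & & $(a_i,b_i)$, row 2\\
  & & & & $(a_k,a_k)$, row 4
\end{tabular}
\end{center}
Apart from itself, each pair sees only pairs of earlier rows. Listing $T$ row by
row therefore gives an acyclic order.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{rem}
In $\I_1$, the complements of the sets $N_1(u)$ are the seven lines of the Fano
plane, as they are for the first seven users in \cite{Sharififar2021}. The
encoder \eqref{eq:z} represents the dual of the non-Fano matroid over the
rationals. The proof uses neither fact.
\end{rem}

\section{The Index Coding Instance $\I_3$ and a Scalar Binary Code}
\label{sec:scalar}

In \eqref{eq:dec}, only user $c$ has to divide by two. We can therefore work
modulo $4$ if $c$ has one bit and the other messages have two. Arithmetic modulo
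$4$ also underlies the nonlinear code of \cite{Dougherty2005}, and its carry
bits appear in the code of \cite{Sharififar2021}.

Define $\I_3$ by replacing each user $v\neq c$ of $\I_2$ with two users $v'$ and
$v''$, each with its own message, and keeping $c$. Let $\pi:V_3\to V_2$ send
each of these 13 users to the user it came from, and put
$A_3(w)=\pi^{-1}(A_2(\pi(w)))$. In particular, $v'$ and $v''$ do not know each
other's messages.

\begin{thm}\label{thm:scalar}
The UIC instance $\I'=\I_1\nleftrightarrow\I_3$ has 20 users and satisfies
$\beta_{\I'}=11$ and $\lambda_{\I'}\geq 89/8=11.125$. A scalar binary nonlinear
code attains its broadcast rate.
\end{thm}

\begin{proof}
Let $t=1$. For $\I_3$, form the integers $v=v'+2v''$ for $v\neq c$, and send the
four sums \eqref{eq:z} modulo $4$. This takes 8 bits. By \eqref{eq:z} and
\eqref{eq:dec}, users $v'$ and $v''$ recover $v$ modulo $4$, and hence both of
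its bits. User $c$ recovers $2c$ modulo $4$, and hence $c\in\{0,1\}$. Together
with the 3 bits for $\I_1$, this is a scalar binary code of rate $11$. The set
$L=\pi^{-1}(\{b_0,a_0,b_1,b_2\})$ is acyclic and has size $8$, so
$\beta_{\I'}\geq3+8$ and the code is optimal.

Let $T'=\{(u,w):(u,\pi(w))\in T\}$, with $T$ as in Proposition~\ref{prop:pairs}.
Only one member of $T$ has second entry $c$, so $|T'|=2\cdot12+1=25$. If one
member of $T'$ sees another, the same holds for their images in $T$. Distinct
members with the same image do not see each other. Ordering $T'$ by these images
thus shows that it is acyclic.

For any linear code, Lemma~\ref{lem:prod} gives $\rho_1\rho_2\geq25$ and
$\rho_2\geq8$. Since $x+25/x$ increases for $x\geq5$,
\[
r/t\geq\rho_2+25/\rho_2\geq8+25/8=89/8.\qedhere
\]
\end{proof}

\begin{rem}
The conclusions of Theorem~\ref{thm:scalar} can be obtained with any larger
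number of users, for example 36. Add users who know all other messages and whose
messages are known to all other users, and XOR their bits onto one transmitted
bit. Setting the new messages to zero shows that both lower bounds persist.
\end{rem}

\section{Concluding Remarks}

A linear code has to serve $\I_1$ and $\I_2$ over a common field, and a common
field allows a Kronecker product. Thirteen acyclic pairs then rule out the rates
$3$ and $4$, which XOR and integer addition achieve side by side in the limit of
long messages. This proves the theorem of \cite{Sharififar2021} with 14 users,
or with 20 users and a scalar binary code. We do not claim that these sizes are
minimal or that the bounds $2\sqrt{13}$ and $89/8$ are tight.

\end{document}
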